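# On the Chvátal Rank of Polytopes in the 0,1 Hypercube Whose Infeasible Vertices Have Bounded Tree Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we bound the Chvátal rank of a polytope $P$ in the unit hypercube in terms of the graph that the 0,1 vectors outside $P$ induce in the skeleton of the hypercube. Cornuéjols and Lee proved that the rank is at most 4 when this graph has tree width 2. Benchetrit, Fiorini, Huynh and Weltge proved that it is at most $t+2t^{t/2}$ when the tree width is $t$. We show that the largest rank for tree width at most $t$, over all dimensions, is $\Theta(\sqrt t)$, and that it is exactly 5 for $t=3$. We also show that the largest rank is $\Theta(t^{2/3})$ when the graph has no $K_t$-minor, $\Theta(t^2)$ when it contains no subdivision of $K_t$, and $\Theta(t^{1/3})$ when it has at most $t$ vertices.

## 1 Introduction

Consider a polytope $P$ contained in the hypercube $H_n:=[0,1]^n$, and write $S:=P\cap\{0,1\}^n$ and $\bar S:=\{0,1\}^n\setminus S$. Each $a\in\mathbb Z^n$ yields a *Chvátal inequality* $ax\ge\lceil\min\{ay:y\in P\}\rceil$, which holds on $S$. The points satisfying all these inequalities form the *Chvátal closure* $P'$ of $P$ [3]. Put $P^{(0)}:=P$ and $P^{(k)}:=(P^{(k-1)})'$. The *Chvátal rank* of $P$ is the least $k$ with $P^{(k)}=\operatorname{conv}(S)$. Eisenbrand and Schulz [8] bounded it by $O(n^2\log n)$, and Rothvoss and Sanità [11] found polytopes of rank $\Omega(n^2)$. Del Pia [6] recently proved the matching bound $O(n^2)$.

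Cornuéjols and Lee [5] obtained bounds that do not depend on $n$. Let $G(\bar S)$ be the graph on $\bar S$ in which two vectors are adjacent when they differ in one coordinate. Their main theorem says that $P$ has rank at most 4 if $G(\bar S)$ has tree width 2. They also bounded the rank by $k^2(1+\log_2k)$ when $|\bar S|=k\le n$.

Benchetrit, Fiorini, Huynh and Weltge [1] extended the main theorem of [5] to every tree width. They proved that the rank is at most $t+2t^{t/2}$ if $G(\bar S)$ contains no subdivision of $K_{t+2}$, and in particular if it has tree width $t$. The term $2t^{t/2}$ is their bound on the integers needed in a linear description of $\operatorname{conv}(S)$. They also constructed polytopes of rank $\Omega(n/\log n)$ for which $S$ meets every 7-dimensional face of $H_n$.

In this paper, we determine the order of growth of the rank as a function of the tree width. Our main result, Theorem 16, states that the rank is $O(\sqrt t)$ when $G(\bar S)$ has tree width at most $t$, and that rank $\Omega(\sqrt t)$ occurs in a suitable dimension. The constant in the upper bound is absolute but large. For tree width 3, where the bound of [1] is 13, we prove separately that the rank is at most 5 and that 5 is attained. The bound 5 holds whenever $G(\bar S)$ has no $K_5$-minor, so it also covers planar graphs.

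Section 3 treats tree width 3. In Section 4, we bound the coefficients of $\operatorname{conv}(S)$ using the products of two cliques that appear, subdivided, in $G(\bar S)$. This is the main new step, and it replaces $2t^{t/2}$ by the optimal $2^{O(\sqrt t)}$ for tree width $t$. In Section 5, we show that an inequality with few small coefficients is obtained in a number of rounds logarithmic in its right-hand side. Section 6 gives polytopes of rank at least $n/10$ whose infeasible vectors have at most three 1s. Section 7 proves the main result. In Section 8, we find the order of the largest rank when $G(\bar S)$ has no $K_t$-minor, contains no subdivision of $K_t$, or has at most $t$ vertices.

## 2 Preliminaries

### 2.1 Notation

Let $N:=\{1,\dots,n\}$. For $A\subseteq N$, we write $\chi^A$ for its incidence vector and $c(A):=\sum_{i\in A}c_i$. We put $e^i:=\chi^{\{i\}}$. A *reflection* replaces $x_i$ by $1-x_i$ for all $i$ in some set $J\subseteq N$, and $\bar x^J$ denotes the image of $\bar x$. Reflections commute with the Chvátal closure and preserve $G(\bar S)$ up to isomorphism. If $\bar S=\emptyset$, then $P=H_n$ has rank 0, so we assume throughout that $\bar S\ne\emptyset$.

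The Cartesian product $F_1\square F_2$ of two graphs has vertex set $V(F_1)\times V(F_2)$. Two pairs are adjacent when they agree in one position and are adjacent in the other. Let $R_{a,b}$ be the graph obtained from $K_a\square K_b$ by subdividing every edge once. We use two parameters, both invariant under reflections.

- $\rho$ is the largest value of $ab$ such that $G(\bar S)$ has a subgraph isomorphic to $R_{a,b}$. Note that $\rho\ge1$.
- For an integer $r\ge1$, $\sigma_r$ is the largest size of a set $I\subseteq N$ for which some $\bar x\in\bar S$ satisfies $\bar x^J\in\bar S$ for all $J\subseteq I$ with $|J|\le r$.

If $c\ge0$ and $cx\ge1$ is valid for $S$, then the choice $\bar x=0$ shows that

$$|\{i\in N: c_i<1/r\}|\le\sigma_r. \tag{1}$$

### 2.2 Two known results

As in [5], we work with the rational polytope

$$Q_S:=\{x\in H_n:\ \|x-\bar x\|_1\ge\tfrac12\ \text{ for all }\bar x\in\bar S\},$$

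whose set of 0,1 points is $S$.

**Lemma 1** ([4], [5, Section 3]). *We have $P^{(k)}\subseteq Q_S^{(k)}$ for all $k\ge1$. For $0\le k<n$, the polytope $Q_S^{(k)}$ contains the center of every $(k+1)$-dimensional face of $H_n$.*

**Lemma 2** (Schrijver [12]). *Let $Q$ be a rational polytope. Then $Q'$ is a rational polytope defined by finitely many Chvátal inequalities of $Q$, and $F'=Q'\cap F$ for every face $F$ of $Q$.*

### 2.3 Extreme inequalities

When $0\in\bar S$, let

$$B(S):=\{c\in\mathbb R^n_+:\ cx\ge1\text{ for all }x\in S\}.$$

This is a nonempty rational polyhedron with recession cone $\mathbb R^n_+$. An *extreme inequality* of $S$ is an inequality $c\,\varphi(x)\ge1$, where $\varphi$ is a reflection with $0\notin\varphi(S)$ and $c$ is a vertex of $B(\varphi(S))$.

**Lemma 3.** *The extreme inequalities and the bounds $0\le x\le1$ describe $\operatorname{conv}(S)$. If $k\ge1$ and all extreme inequalities are valid for $Q_S^{(k)}$, then $P$ has Chvátal rank at most $k$.*

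*Proof.* Let $ax\ge b$ be valid for $S$. After a reflection, $a\ge0$. If $b\le0$, the inequality follows from $x\ge0$. Otherwise $0\in\bar S$ and $a/b\in B(S)$, so $a/b$ is a convex combination of vertices of $B(S)$ plus a nonnegative vector. This proves the first statement. The second follows from Lemma 1. $\square$

When studying one extreme inequality, we may assume that $\varphi$ is the identity. Given a vertex $c$ of $B(S)$, call $A\subseteq N$ *tight* if $\chi^A\in S$ and $c(A)=1$.

**Remark 4.** *Let $c$ be a vertex of $B(S)$ and $d\in\mathbb R^n$. If $d_i=0$ whenever $c_i=0$, and $d(A)=0$ for every tight set $A$, then $d=0$.*

Indeed, $c\pm\epsilon d\in B(S)$ for small $\epsilon>0$.

## 3 Graphs of tree width 3

**Theorem 5.** *If $G(\bar S)$ has no $K_5$-minor, and in particular if it is planar or has tree width at most 3, then $P$ has Chvátal rank at most 5. There is a polytope of rank 5 for which $G(\bar S)$ is planar and has tree width 3.*

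The proof uses two lemmas. The first is a form of the induction in the proof of [1, Theorem 1].

**Lemma 6.** *Let $a\in\mathbb Z^n_+$ have $z$ zero entries, and let $b\ge1$ be an integer. If $ax\ge b$ is valid for $S$, then it is valid for $Q_S^{(z+2b-1)}$.*

*Proof.* We use induction on $z+2b$, for all $S$ simultaneously. It suffices to show that $ax>b-1$ on $Q:=Q_S^{(z+2b-2)}$.

Suppose that $a_i=0$ for some $i$. By induction, $ax+x_i\ge b$ is valid for $Q$. So is $ax+(1-x_i)\ge b$, by reflecting coordinate $i$. Their average is $ax\ge b-\frac12$.

Now let $z=0$. For each $i$, the inequality $(a-e^i)x\ge b-1$ is valid for $S$ and has at most one zero coefficient. It is valid for $Q$, trivially if $b=1$ and by induction otherwise. Since $0\notin Q$, every $x\in Q$ has a positive coordinate $x_i$, and then $ax\ge b-1+x_i>b-1$. $\square$

The next lemma is in the spirit of [1, Theorem 12], where inequalities of types (b) and (c) appear under a different hypothesis.

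**Lemma 7.** *Suppose that $0\in\bar S$ and $G(\bar S)$ has no $K_5$-minor. Then every vertex $c$ of $B(S)$ is of one of the following types.*

*(a) $c\in\{0,1\}^n$ with at most three zeros, or $2c\in\{0,1,2\}^n$ with at most two zeros.*

*(b) $3c\in\{1,2,3\}^n$.*

*(c) $4c\in\{1,2,3,4\}^n$, and exactly two entries of $4c$ equal 1.*

*Proof.* Let $L$, $E$ and $U$ be the sets of indices $i$ with $c_i<\frac12$, $c_i=\frac12$ and $c_i>\frac12$, respectively. The vectors $0$, $e^i$ and $e^i+e^j$, for distinct $i,j\in L$, lie in $\bar S$ and form a subdivision of $K_{|L|+1}$. Hence $|L|\le3$. If $|L|=3$, then $E=\emptyset$. Otherwise, for $h\in E$, the vectors $e^h$ and $e^h+e^i$ ($i\in L$) would form a connected subset of $\bar S$ adjacent to all four branch vertices, giving a $K_5$-minor.

Define $d_i:=c_i$ on $L$, $d_i:=0$ on $E$ and $d_i:=c_i-1$ on $U$. Then $d(A)=0$ for every tight set $A$ that meets $U$ or contains two elements of $E$. If there is no other tight set, Remark 4 gives $d=0$, and $c$ is of type (a).

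Otherwise some tight set is contained in $L$, or consists of one element of $E$ and a subset of $L$. In the first case $|L|=3$, $c(L)=1$ and $E=\emptyset$, and we put $\mu:=\frac13$. In the second case $|L|=2$ and $c(L)=\frac12$, and we put $\mu:=\frac14$. In both cases $c$ has no zero entry, and any two of its entries add up to at least $\frac12$. So each tight set is one of the following:

- a single index $u$ with $c_u=1$;
- a pair $\{i,u\}$ with $i\in L$, $u\in U$ and $c_u<1$;
- two elements of $E$;
- the set $L$ in the first case, or $L$ with one element of $E$ in the second.

Define $\tilde c_i$ to be $\mu$ on $L$, $\frac12$ on $E$, $1-\mu$ when $\frac12<c_i<1$, and $1$ when $c_i\ge1$. Then $\tilde c(A)=1$ for every tight set $A$. Remark 4 gives $c=\tilde c$, which is of type (b) or (c). $\square$

*Proof of Theorem 5.* We apply Lemma 3. For types (a) and (b), Lemma 6 shows that $cx\ge1$ is valid for $Q_S^{(5)}$.

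Let $c$ be of type (c), with $c_1=c_2=\frac14$, and put $N_j:=\{i:4c_i=j\}$. The three inequalities

$$x_i+x(N_2)+2x(N_3)+2x(N_4)\ge2\quad(i=1,2),$$

$$x_1+x_2+x(N_2)+x(N_3)+2x(N_4)\ge2$$

are valid for $S$, because a 0,1 vector violating one of them has $4cx\le3$. By Lemma 6 they are valid for $Q_S^{(4)}$. Adding them with multipliers $2,2,1$, we see that every $x\in Q_S^{(4)}$ satisfies

$$12cx\ \ge\ 3x_1+3x_2+5x(N_2)+9x(N_3)+10x(N_4)\ \ge\ 10 .$$

Rounding $4cx\ge\frac{10}3$ shows that $cx\ge1$ is valid for $Q_S^{(5)}$.

For the second statement, take $a:=(1,1,2,2,3)$, a vector considered in [5, Remark 16], and $S:=\{x\in\{0,1\}^5:ax\ge4\}$. The set $\bar S$ consists of $0$, the five unit vectors, and the vectors $e^i+e^j$ with $i<j\le4$ other than $e^3+e^4$. Thus $G(\bar S)$ is a subdivision of $K_5$ minus an edge, together with one pendant vertex. It is planar and has tree width 3.

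The incidence vectors of $\{1,2,3\}$, $\{1,2,4\}$, $\{3,4\}$, $\{1,5\}$ and $\{2,5\}$ are linearly independent and satisfy $ax=4$, while $a\chi^N>4$. So $\operatorname{conv}(S)$ is full-dimensional and $ax\ge4$ defines a facet. If $Q_S^{(4)}=\operatorname{conv}(S)$, then by Lemma 2 some multiple $\lambda ax\ge4\lambda$, with $\lambda$ a positive integer, is a Chvátal inequality of $Q_S^{(3)}$. But $Q_S^{(3)}$ contains $(\frac12,\frac12,\frac12,\frac12,0)$ by Lemma 1, and $\lambda ax$ equals the integer $3\lambda$ at this point. Hence $Q_S$ has rank 5. $\square$

## 4 Coefficients of extreme inequalities

**Theorem 8.** *Suppose that $0\in\bar S$. Let $c$ be a vertex of $B(S)$, and let $\Delta$ be the least positive integer with $\Delta c\in\mathbb Z^n$. Let $r\ge1$ be an integer and $s:=|\{i:c_i<1/r\}|$. Then*

$$\ln\Delta\ \le\ 56\,r^{1/4}\sqrt\rho+s\ln(20s\rho),$$

*where the last term is 0 if $s=0$.*

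The bound in [1, Lemma 9] comes from eliminating the coefficients that are at least $\frac12$ and applying Hadamard's inequality. We split the coefficients at $\frac13$ instead, and we use $G(\bar S)$ to show that the equations defining the small ones can be chosen sparse. We first prove two lemmas.

**Lemma 9.** *Let $c\ge0$ and let $cx\ge1$ be valid for $S$. Let $\gamma_1<\dots<\gamma_k$ be the distinct values of the entries of $c$ in $(0,\frac13]$. For $i\le k$, let $m_i$ be the number of distinct values of entries of $c$ in $(\frac13,\frac{1-\gamma_i}2]$. Then $k\le3\sqrt\rho$ and $m_i\le\rho/i$.*

*Proof.* Let $I,J\subseteq N$ be disjoint and nonempty. Suppose that $c(A)<1$ for each set $A\subseteq I\cup J$ of size 2 or 3 that meets both $I$ and $J$. The incidence vectors of these sets lie in $\bar S$ and form a copy of $R_{|I|,|J|}$, with the pairs as branch vertices. Hence $|I||J|\le\rho$.

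Choose one index for each distinct value. Three distinct values in $(0,\frac13]$ add up to less than 1. Taking for $I$ and $J$ two disjoint sets of $\lfloor k/2\rfloor$ chosen indices with such values gives $\lfloor k/2\rfloor^2\le\rho$. So $k\le2\sqrt\rho+1\le3\sqrt\rho$.

Next suppose that $m_i\ge1$. Let $I$ correspond to $\gamma_1,\dots,\gamma_i$ and $J$ to the values counted by $m_i$. Since the values are distinct, one value from $I$ and at most two from $J$ add up to less than $\gamma_i+(1-\gamma_i)=1$. Two from $I$ and one from $J$ add up to less than $2\gamma_i+\frac{1-\gamma_i}2\le1$. Thus $im_i\le\rho$. $\square$

The second lemma is a standard fact about incidence matrices.

**Lemma 10.** *Let $D$ be a nonsingular square matrix with nonnegative integer entries and row sums at most 2. After permuting rows and columns, $D$ is block diagonal with square blocks of determinant $\pm1$ or $\pm2$. In particular, $2D^{-1}$ is integral.*

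*Proof.* Join two columns when some row is nonzero in both. The connected components define the blocks, which are square because $D$ is nonsingular. In a block of order $m$, some $m-1$ rows form the edge-vertex incidence matrix of a tree, whose maximal minors are $\pm1$. Expanding along the remaining row bounds the determinant by 2 in absolute value. $\square$

*Proof of Theorem 8.* We may assume that $c\ne0$. Let $\Gamma$ be the set of distinct positive values of entries of $c$. Form a matrix $M$ with a row for each tight set $A$, a column for each $\gamma\in\Gamma$, and entries

$$M_{A,\gamma}:=|\{i\in A:c_i=\gamma\}|.$$

Each row gives an equation

$$\sum_{\gamma\in\Gamma}M_{A,\gamma}\,\gamma=1. \tag{2}$$

The columns of $M$ are linearly independent. Indeed, if $Mv=0$, then Remark 4 applies to the vector $d$ with $d_i=v_{c_i}$ for $c_i>0$ and $d_i=0$ otherwise.

Call the values $\gamma_1<\dots<\gamma_k$ of Lemma 9, and their columns, *small*. Call the others *large*. By (2), each row has sum at most 2 on the large columns.

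Suppose that a positive integer $q$ is a common denominator of the small values. Choose a nonsingular square submatrix $D$ of $M$ whose columns are all the large columns. By (2), $D$ maps the vector of large values to a vector with entries in $\frac1q\mathbb Z$. Lemma 10 then gives

$$\Delta\le2q. \tag{3}$$

This proves the theorem if $k=0$, so assume that $k\ge1$.

*Step 1: a minimal subsystem.* Call a square submatrix $W$ of $M$ *closed* if it is nonsingular, it uses all the small columns, and the rows of $M$ that it uses vanish outside its columns. Any $|\Gamma|$ linearly independent rows form a closed submatrix. Let $W$ be a closed submatrix of least order $k+m$, where $m$ is its number of large columns. By (2) and Cramer's rule, we can take $q=|\det W|$.

Say that a row *meets* a set of columns if it is nonzero in one of them. We claim that

$$\text{every nonempty set $X$ of large columns of $W$ is met by at least $|X|+1$ rows of $W$.} \tag{4}$$

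At least $|X|$ rows meet $X$, since $W$ is nonsingular. If exactly $|X|$ rows do, then $W$ is block triangular, and deleting these rows and the columns in $X$ leaves a smaller closed submatrix. This proves (4).

*Step 2: the determinant.* Let $w_i$ be the sum of column $\gamma_i$ of $W$. For a set $Y$ of $k$ rows of $W$, let $C_Y$ be the submatrix on these rows and the small columns, and let $D_Y$ be the complementary submatrix. Laplace expansion gives

$$q\le\sum_Y|\det C_Y|\,|\det D_Y|.$$

Suppose that $D_Y$ is nonsingular, and decompose it as in Lemma 10. The column set $X$ of a block is met by exactly $|X|$ rows outside $Y$, so by (4) it is met by a row in $Y$. A row is nonzero in at most two large columns. Hence there are at most $2k$ blocks, and $|\det D_Y|\le4^k$.

Moreover, $\sum_Y|\det C_Y|\le\prod_iw_i$. This is because the terms of these determinants are, up to sign, distinct terms in the expansion of the product of the column sums. Therefore

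$$q\le4^k\prod_{i=1}^kw_i. \tag{5}$$

*Step 3: sparsity.* Let $\nu_i$ be the number of rows of $W$ that meet $\{\gamma_i,\dots,\gamma_k\}$. Let $Z$ be the set of large columns of $W$ whose value exceeds $\frac{1-\gamma_i}2$. Then $|Z|\ge m-m_i$, and by (4) each column in $Z$ has sum at least 2. By (2), a row counted by $\nu_i$ has sum at most 1 on $Z$. Every other row has sum at most 2 on $Z$. Thus

$$2(m-m_i)\le2(k+m)-\nu_i .$$

Lemma 9 gives $m_i\le\rho/i$ and $ki\le k^2\le9\rho$, so

$$\nu_i\le2k+2m_i\le20\rho/i. \tag{6}$$

*Step 4: the column sums.* At most $s$ small columns have $\gamma_i<1/r$, and their entries are at most $s$. By (6), each of them has $w_i\le20s\rho$.

We group the other small columns. For each integer $\ell\ge0$ with $2^\ell\le k$, let

$$I_\ell:=\{i\le k:\ 2^\ell\le i<2^{\ell+1},\ \gamma_i\ge1/r\}.$$

By (2), each row has sum at most $r$ on these columns. So (6) yields $\sum_{i\in I_\ell}w_i\le20r\rho\,2^{-\ell}$. From $\ln w\le4w^{1/4}$ and Hölder's inequality,

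$$\sum_{i\in I_\ell}\ln w_i\ \le\ 4|I_\ell|^{3/4}\Big(\sum_{i\in I_\ell}w_i\Big)^{1/4}\ \le\ 4(20r\rho)^{1/4}\,2^{\ell/2}.$$

We have $\sum_{2^\ell\le k}2^{\ell/2}\le(2+\sqrt2)\sqrt k\le6\rho^{1/4}$. The groups therefore contribute at most $51r^{1/4}\sqrt\rho$ to $\sum_i\ln w_i$. By (3) and (5),

$$\ln\Delta\le\ln2+3\sqrt\rho\,\ln4+51r^{1/4}\sqrt\rho+s\ln(20s\rho).$$

Since $\ln2+3\ln4<5$, the theorem follows. $\square$

## 5 Inequalities with few small coefficients

**Theorem 11.** *Let $c\ge0$, let $cx\ge1$ be valid for $S$, and let $\Delta$ be a positive integer with $\Delta c\in\mathbb Z^n$. Let $r\ge1$ be an integer and $s:=|\{i:c_i<1/r\}|$. Then $cx\ge1$ is valid for $Q_S^{(k)}$ for some*

$$k\le56s^2+22r(1+\log_3\Delta).$$

The proof follows the scaling method of Eisenbrand and Schulz [8], with the scales chosen by simultaneous Diophantine approximation. Rothvoss and Sanità [11] used the link between such approximations and the rank for their lower bound. For $r=1$, Theorem 11 and Hadamard's inequality recover Del Pia's bound $O(n^2)$ with a worse constant. We claim no novelty for that case, and our argument may overlap with that of [6]. What we need is that only the $s$ small coefficients enter the quadratic term.

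The first lemma is a version of the induction over faces in [8], with the dimension replaced by a number of 1s. A similar replacement is made in [7] for packing problems.

**Lemma 12.** *Let $p\ge1$ be an integer, and let $a^jx\ge b_j$ ($1\le j\le m$) be inequalities with $a^j\in\mathbb Z^n_+$ and $b_j\in\mathbb Z$. Assume that, for each $j$,*

*(i) the $j$th inequality holds on $S$ and at every 0,1 vector with exactly $p$ ones;*

*(ii) every $x\in H_n$ satisfying the first $j-1$ inequalities has $a^jx\ge b_j-1$.*

*Then all $m$ inequalities are valid for $Q_S^{(2m+2p)}$.*

*Proof.* For $A\subseteq N$, let $F_A:=\{x\in H_n:x_i=1\text{ for }i\in A\}$. For $0\le j\le m$ and $|A|\le p$, put $\ell:=j+p-|A|$. We show by induction on $\ell$ that the first $j$ inequalities hold on $Q_S^{(2\ell)}\cap F_A$. The lemma is the case $j=m$, $A=\emptyset$.

There is nothing to prove if $j=0$. If $|A|=p$, the claim follows from (i), since $x\ge\chi^A$ on $F_A$. Otherwise let $Q:=Q_S^{(2\ell-2)}\cap F_A$. By induction, the first $j-1$ inequalities hold on $Q$. By (ii), the set

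$$F:=\{x\in Q:a^jx=b_j-1\}$$

is a face of $Q$, possibly empty.

For $i\notin A$, the induction hypothesis for $j$ and $A\cup\{i\}$ shows that $x_i<1$ on $F$. Hence $F'\subseteq\{\chi^A\}$. But $F$ contains no 0,1 vector, because such a vector would belong to $S$ and violate the $j$th inequality. So $Q'\cap F=F'=\emptyset$ by Lemma 2.

Thus $a^jx>b_j-1$ on the polytope $Q'$, and $a^jx\ge b_j$ on $Q^{(2)}$. By Lemma 2, $Q^{(2)}=Q_S^{(2\ell)}\cap F_A$. $\square$

The second lemma is a variant of the volume proof of Dirichlet's approximation theorem.

**Lemma 13.** *Let $\alpha\in\mathbb R^s$ with $s\ge1$. For each integer $j\ge0$, let*

$$\eta_j:=\min\{\|\lambda\alpha-z\|_\infty:\ \lambda\in[3^j,3^{j+1}],\ z\in\mathbb Z^s\}.$$

*Then $\sum_{j\ge0}\eta_j\le\frac32s$.*

*Proof.* Fix $0<\eta<1$. Let $U_j$ be the image in the torus $\mathbb R^s/\mathbb Z^s$ of

$$\{u+\mu\alpha:\ u\in[0,\eta]^s,\ 0\le\mu\le3^j\}.$$

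Both $U_j$ and its translate by $2\cdot3^j\alpha$ are contained in $U_{j+1}$.

Suppose that these two sets intersect. Then $(2\cdot3^j+\mu'-\mu)\alpha\equiv u-u'$ modulo $\mathbb Z^s$, for some $\mu,\mu'\in[0,3^j]$ and $u,u'\in[0,\eta]^s$. This gives $\eta_j\le\eta$.

Consequently, $\eta_j>\eta$ implies $\operatorname{vol}(U_{j+1})\ge2\operatorname{vol}(U_j)$. The volumes are nondecreasing and lie between $\eta^s$ and 1. So at most $s\log_2(1/\eta)$ indices $j$ have $\eta_j>\eta$. Since all $\eta_j$ are less than 1,

$$\sum_j\eta_j=\int_0^1|\{j:\eta_j>\eta\}|\,d\eta\le\frac s{\ln2}\le\frac32s.\qquad\square$$

*Proof of Theorem 11.* Let $L:=\{i:c_i<1/r\}$ and $J:=\lfloor\log_3\Delta\rfloor$. For $0\le j<J$, choose $\lambda_j\in[3^j,3^{j+1}]$ attaining the minimum in Lemma 13 for $\alpha=(c_i)_{i\in L}$, and put $\varepsilon_j:=s\eta_j$. If $s=0$, take $\lambda_j:=3^j$ and $\varepsilon_j:=0$. Finally, put $\lambda_J:=\Delta$ and $\varepsilon_J:=0$. Then $\lambda_0\le3$, $\lambda_{j+1}\le9\lambda_j$ and $\sum_j\varepsilon_j\le\frac32s^2$.

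Obtain $a^j\in\mathbb Z^n_+$ from $\lambda_jc$ by rounding the entries in $L$ to a nearest integer and rounding the other entries up. For $i\notin L$ we have $\lceil\lambda_jc_i\rceil\le(\lambda_j+r)c_i$. Hence

$$\lambda_j\,cx-\varepsilon_j\ \le\ a^jx\ \le\ (\lambda_j+r)\,cx+\varepsilon_j\qquad\text{for }x\in H_n. \tag{7}$$

Put $b_j:=\lceil\lambda_j-\varepsilon_j\rceil$. By (7), $a^jx\ge b_j$ holds at every 0,1 vector with $cx\ge1$. This includes $S$ and all vectors with $p:=s+r$ ones. The last inequality $a^Jx\ge b_J$ is $\Delta cx\ge\Delta$.

Suppose that $j<J$ and that $x\in H_n$ satisfies $a^jx\ge b_j$. By (7),

$$cx\ge\frac{\lambda_j-2\varepsilon_j}{\lambda_j+r}\ge1-\frac{r+2\varepsilon_j}{\lambda_j}.$$

Applying (7) for $j+1$, we obtain

$$a^{j+1}x\ \ge\ \lambda_{j+1}-\varepsilon_{j+1}-9(r+2\varepsilon_j)\ \ge\ b_{j+1}-g_{j+1},$$

where $g_{j+1}:=\lceil9(r+2\varepsilon_j)\rceil+1$. With $g_0:=3$, we also have $a^0x\ge0\ge b_0-g_0$ on $H_n$.

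For $j=0,\dots,J$ in turn, list the $g_j$ inequalities

$$a^jx\ge b_j-g_j+1,\quad a^jx\ge b_j-g_j+2,\quad\dots,\quad a^jx\ge b_j .$$

This list satisfies the hypotheses of Lemma 12. Its length is

$$m\le3+(9r+2)J+18\sum_j\varepsilon_j\le3+11rJ+27s^2.$$

Therefore $2m+2p\le56s^2+22r(1+J)$. $\square$

**Corollary 14.** *For each integer $r\ge1$ there is a constant $C_r$, depending only on $r$, such that every polytope $P\subseteq H_n$ with $\bar S\neq\emptyset$ has Chvátal rank at most $C_r(\sqrt\rho+\sigma_r^2)$.*

*Proof.* Consider an extreme inequality, with the notation of Theorem 8. We have $s\le\sigma_r$ by (1), and $s\ln\rho\le4s\rho^{1/4}\le2s^2+2\sqrt\rho$. So Theorem 8 gives

$$\ln\Delta=O(r^{1/4}\sqrt\rho+\sigma_r^2). \tag{8}$$

The result follows from Theorem 11 and Lemma 3. $\square$

## 6 Some polytopes with linear Chvátal rank

**Theorem 15.** *For every even $n\ge2$, there is a set $S\subseteq\{0,1\}^n$ such that every vector of $\bar S$ has at most three 1s and $Q_S$ has Chvátal rank at least $n/10$.*

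The coefficients below follow a halving recurrence adapted from [1, Proposition 7], which leads there to the bound $\Omega(n/\log n)$. To remove the logarithm, we follow a fractional point through the closures, as in [4, 11].

*Proof.* Write $n=2m+2$ and $L_i:=\{2i+1,2i+2\}$ for $0\le i\le m$. Let $\gamma_0:=\frac12$ and $\gamma_i:=(1-\gamma_{i-1})/2$ for $i\ge1$. Let $c$ take the value $\gamma_i$ on $L_i$, and put $S:=\{x\in\{0,1\}^n:cx\ge1\}$. All $\gamma_i$ lie in $[\frac14,\frac12]$, so each vector of $\bar S$ has at most three 1s.

Define $z^0:=\chi^{L_0}$ and $z^i:=\frac12\chi^{L_{i-1}}+\chi^{L_i}$ for $i\ge1$. Then $z^0\in S$, each other $z^i$ is the midpoint of two vectors of $S$, and $cz^i=1$ for all $i$. For $0\le i\le j\le m$, let

$$w_{ij}:=3\cdot2^{(i+j)/2},\qquad T_j:=1+\sum_{i=0}^jw_{ij},\qquad y^j:=\frac1{T_j}\sum_{i=0}^jw_{ij}z^i .$$

Note that $T_j\le1+3(2+\sqrt2)2^j\le12\cdot2^j$. Since $cy^j=1-1/T_j$, no $y^j$ belongs to $\operatorname{conv}(S)$. The point $y^0=(\frac34,\frac34,0,\dots,0)$ belongs to $Q_S$.

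We claim that $y^j\in Q_S^{(k)}$ and $\ell:=j+5\le m$ imply $y^\ell\in Q_S^{(k+1)}$. The rank is then at least $\lfloor m/5\rfloor+1\ge n/10$.

Suppose that $y^\ell$ violates a Chvátal inequality $ax\ge b$ of $Q_S^{(k)}$. This inequality is valid for $\operatorname{conv}(S)$, so $\delta_i:=az^i-b\ge0$ for all $i$. For $h\le m$, put $D_h:=\sum_{i=0}^hw_{ih}\delta_i$. Then

$$T_h(ay^h-b)=D_h-b. \tag{9}$$

In particular, $0\le D_\ell<b$.

Consider the integers $u_i:=3a(L_i)-2b$. We have $3\delta_0=u_0-b$, and $3\delta_i=\frac12u_{i-1}+u_i$ for $i\ge1$. Hence the following sum telescopes:

$$3\sum_{i=0}^\ell(-2)^i\delta_i=(-2)^\ell u_\ell-b.$$

Since $w_{i\ell}\ge3\cdot2^i$, the left side has absolute value at most $D_\ell<b$. So $(-2)^\ell u_\ell$ is a multiple of $2^\ell$ lying strictly between $0$ and $2b$. It follows that $b>2^{\ell-1}=16\cdot2^j$.

On the other hand, $D_j\le2^{-5/2}D_\ell<b/4$. By (9),

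$$T_j(ay^j-b)<-\tfrac34b<-12\cdot2^j\le-T_j .$$

Thus $ay^j<b-1$. This contradicts $y^j\in Q_S^{(k)}$, because $b=\lceil\min\{ax:x\in Q_S^{(k)}\}\rceil$. $\square$

## 7 Graphs of tree width $t$

We now prove the main result.

**Theorem 16.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $t\ge1$, every polytope $P\subseteq[0,1]^n$ for which $G(\bar S)$ has tree width at most $t$ has Chvátal rank at most $C\sqrt t$. For every $t\ge4$ there is such a polytope, in some dimension, of rank at least $(\sqrt t-2)/10$.*

It remains to bound $\rho$ and $\sigma_9$. The next lemma collects known facts about products of graphs; see [9] for the tree width of $K_a\square K_a$ and [2, 13] for clique minors. We include short proofs of the forms that we need.

**Lemma 17.** *(i) If $K_a\square K_b$ has tree width at most $t$, then $ab\le6(t+1)$.*

*(ii) If $F$ is a connected graph on $f$ vertices and $m\ge1$, then $F\square F\square K_{2m}$ has a $K_{mf}$-minor.*

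*Proof.* (i) By the separator theorem for graphs of tree width at most $t$ [10], there is a set $X$ of at most $t+1$ vertices whose deletion leaves components with at most $ab/2$ vertices each. To each ordered pair of vertices $(u,v),(u',v')$, associate the connected set $\{(u,v),(u,v'),(u',v')\}$. At most $(ab)^2/2$ pairs lie in a common component, so the sets of at least $(ab)^2/2$ pairs meet $X$. Each vertex lies in the sets of at most $3ab$ pairs. Hence $|X|\ge ab/6$.

(ii) For $u\in V(F)$ and $1\le i\le m$, let

$$V_{u,i}:=\{(u,w,2i-1):w\in V(F)\}\cup\{(w,u,2i):w\in V(F)\}.$$

These sets are pairwise disjoint. Each is connected, since $(u,u,2i-1)$ is adjacent to $(u,u,2i)$. Finally, $(u,v,2i-1)\in V_{u,i}$ is adjacent to $(u,v,2j)\in V_{v,j}$. $\square$

**Lemma 18.** *If the largest clique minor of $G(\bar S)$ has $h$ vertices, then $\sigma_9=O(h^{1/4})$.*

*Proof.* We may assume that $\sigma_9\ge9$. Put $u:=\lfloor(\sigma_9-1)/2\rfloor$, and let $F$ be the graph induced in the skeleton of $H_u$ by the vectors with at most four 1s. This graph is connected. The vertices of $F\square F\square K_2$ can be viewed as vectors of length $2u+1\le\sigma_9$ with at most nine 1s. So $G(\bar S)$ contains a copy of this product, and Lemma 17(ii) gives $\binom u4\le h$. $\square$

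*Proof of Theorem 16.* Tree width does not increase under taking minors, and $K_a\square K_b$ is a minor of $R_{a,b}$. So $\rho\le6(t+1)$ by Lemma 17(i). Every clique minor of $G(\bar S)$ has at most $t+1$ vertices, so $\sigma_9^2=O(\sqrt t)$ by Lemma 18. Corollary 14 with $r=9$ gives the upper bound.

For the lower bound, let $n$ be the largest even integer with $n\le\sqrt t$, and take $S$ from Theorem 15. Deleting the vectors with at most two 1s from $G(\bar S)$ leaves a stable set. So the tree width is at most $1+n+\binom n2\le n^2\le t$. The rank of $Q_S$ is at least $n/10\ge(\sqrt t-2)/10$. $\square$

The same argument determines the size of the coefficients.

**Corollary 19.** *If $G(\bar S)$ has tree width at most $t$, where $t\ge1$, then $\operatorname{conv}(S)$ is described by $0\le x\le1$ and inequalities*

$$\sum_{i\in I}a_ix_i+\sum_{i\in N\setminus I}a_i(1-x_i)\ge b$$

*with $I\subseteq N$, $a\in\mathbb Z^n_+$, $b\in\mathbb Z$ and $1\le b\le2^{O(\sqrt t)}$. The order of the exponent is best possible.*

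*Proof.* The description follows from Lemma 3 and (8) with $r=9$, using the bounds on $\rho$ and $\sigma_9$ just obtained.

For the set $S$ of Theorem 15, any two vectors of $\bar S$ differ in at most 6 coordinates, so $\sigma_9\le6$. Suppose that $\operatorname{conv}(S)$ has a description of the above form with all $b\le\Delta$. Apply (1) and Theorem 11 with $r=9$ to each inequality, after a reflection and division by $b$. This gives

$$n/10\le56\cdot36+198(1+\log_3\Delta).$$

Hence $\Delta\ge2^{\Omega(n)}$, while the tree width is at most $n^2$. $\square$

## 8 Dependency on other parameters of the infeasible set

**Theorem 20.** *As $t\to\infty$, the largest Chvátal rank of a polytope $P\subseteq[0,1]^n$, over all $n$, is*

*(i) $\Theta(t^{2/3})$ subject to $G(\bar S)$ having no $K_t$-minor;*

*(ii) $\Theta(t^2)$ subject to $G(\bar S)$ containing no subdivision of $K_t$;*

*(iii) $\Theta(t^{1/3})$ subject to $|\bar S|\le t$.*

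Part (ii) gives the optimal order under the hypothesis of [1, Corollary 2]. Part (iii) does the same for [5, Theorem 34], without the assumption $|\bar S|\le n$.

*Proof.* For the upper bounds we use Corollary 14. Let $R_{a,b}$ be a subgraph of $G(\bar S)$ with $ab=\rho$ and $a\le b$.

(i) Suppose that $b\ge2$, and put $f:=\lfloor\sqrt a\rfloor$ and $m:=\lfloor b/2\rfloor$. Then $K_a\square K_b$ contains $K_f\square K_f\square K_{2m}$. By Lemma 17(ii),

$$t>mf\ge b\sqrt a/6\ge\rho^{3/4}/6.$$

So $\sqrt\rho=O(t^{2/3})$, which also holds when $b=1$. Lemma 18 gives $\sigma_9^2=O(\sqrt t)$, and we take $r=9$.

(ii) The graph $R_{a,b}$ contains a subdivision of $K_b$, so $\sqrt\rho\le b<t$. The vectors $\bar x^J$ in the definition of $\sigma_2$ form a subdivision of $K_{\sigma_2+1}$, so $\sigma_2<t$. We take $r=2$.

(iii) The graph $R_{a,b}$ has at least $ab+a\binom b2\ge ab^2/2\ge\rho^{3/2}/2$ vertices, so $\sqrt\rho\le(2t)^{1/3}$. Also $\binom{\sigma_9}9\le t$, so $\sigma_9^2=O(t^{2/9})$. We take $r=9$.

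We turn to the lower bounds. For the set $S$ of Theorem 15, the graph $G(\bar S)$ has $O(n^3)$ vertices. Each vertex has at most three neighbors with fewer 1s, so there are $O(n^3)$ edges. Every clique minor therefore has $O(n^{3/2})$ vertices. Since $Q_S$ has rank at least $n/10$, taking $n$ to be a small constant multiple of $t^{2/3}$, or of $t^{1/3}$, proves (i) and (iii).

For (ii), take a polytope of rank $\Omega(n^2)$ from [11] with $n=t-2$. All degrees in $G(\bar S)$ are at most $t-2$, so this graph contains no subdivision of $K_t$. $\square$
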